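# EVERY SINGULAR VALUE AFTER EVERY UPDATE: OFFLINE INCREMENTAL SVD IN NEARLY MATRIX MULTIPLICATION TIME

Claude

*Autonomous unpublished manuscript*

**Abstract.** An incremental singular value decomposition (SVD) reports new singular values whenever a row is appended or removed. With $n$ columns and stored rank $r$, the usual methods spend at least order $nr$ operations per step, which is order $n^2$ at full rank. We show that when the operations are known in advance, all $r$ singular values after every step can be computed deterministically in $\tilde O(nr^{\omega-2})$ amortized bit operations per step. Here $\omega$ is any constant above the exponent of matrix multiplication, and the dependence on the accuracy is polylogarithmic. For $r<n$, the method follows the process that truncates after every row, up to a prescribed backward error per step. For $r=n$, it returns the true singular values up to a prescribed absolute error. In particular, the spectra of all moving windows of a given length cost $\tilde O(n^{1.38})$ per row of data. Computing the spectra of all prefixes of a square matrix turns out to have exactly the exponent of integer matrix multiplication. We also compute the spectra of all ranges of consecutive rows of a tall matrix in time nearly linear in the size of the output.

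**Key words.** Singular value decomposition, Updating and downdating, Moving window, Fast matrix multiplication, Bit complexity.

**AMS subject classifications.** 15A18, 65F15, 68Q25.

## 1. Introduction

Monitoring a data stream often calls for the singular values of a long sequence of matrices, each differing from the last by one row. A batch method delivers one spectrum at roughly the cost of a matrix product [3, 11]. An incremental method delivers every intermediate spectrum, but it rotates a basis at every step. Block updating [23] recovers the speed of matrix multiplication, but it skips the intermediate spectra and changes the times at which the model is truncated. This raises the question of whether the intermediate spectra are inherently more expensive than the final one.

SVD updating goes back to Bunch and Nielsen [10], and Brand [7] developed its widely used low-rank form. Gu and Eisenstat [16, 17] used the fast multipole method to update or downdate a full decomposition of order $n$ in $\tilde O(n^2)$ operations. Frandsen and Sankowski [13] obtained a similar bound for the characteristic polynomial of a generic matrix, with a quadratic lower bound for online rank-one updates in an algebraic model. Van den Brand, Karczmarz, and Patel [8] treated single-entry changes of generic matrices. When future updates are known, Sankowski and Mucha [20] and van den Brand, Nanongkai, and Saranurak [9] maintain a determinant in $O(n^{\omega-1})$ operations per step. This yields one value of the characteristic polynomial per step. To our knowledge, no bound below quadratic per step has been published for the whole spectrum of a dense moving window at high accuracy, even offline.

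Our starting point is the work of Jiang and Chaudhuri [18]. They use arrowhead and diagonal-plus-rank-one structure to decompose the middle matrix of each update in $O(r^2)$ operations. They give evidence that a larger stored rank $r$ improves accuracy, and they ask for faster methods that exploit this structure. A faster solver for the middle matrix is not enough. Even if the incoming rows are projected in blocks, rotating a basis of order $r$ at each step touches $r^2$ numbers.

We remove this obstacle for operations that are known in advance. Our method simulates the append, remove, and truncate process of [18], with a small backward error, in $\tilde O(nr^{\omega-2})$ amortized bit operations per step (Theorem 3.1). It reports all singular values and one chosen right singular vector after each step. At full rank, the spectra of all $n$ prefixes of an $n\times n$ matrix therefore cost $\tilde O(n^\omega)$ in place of $\tilde O(n^3)$. No smaller exponent is possible without faster matrix multiplication (Theorem 5.2).

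The method recurses on time. A call responsible for $b$ steps sees only the current eigenvalues and $b$ vectors, so it never rotates a whole basis. Truncation is the main difficulty. It makes the updates depend on eigenvectors that have not yet been computed, and it alters every stored row before that row is removed. We handle both effects by having each call return only the directions it discarded, together with its outputs. Recursion on time is a standard device for offline problems [12, 20].

Section 2 collects the tools. Section 3 describes the method and its cost, and Section 4 proves its accuracy. Section 5 treats the untruncated problem, and Section 6 concludes. The eigenvalue solvers are in the appendices.

We write $\|\cdot\|$ for the Euclidean and spectral norms. Eigenvalues $\lambda_j$ and singular values $\sigma_j$ are in nonincreasing order, and lists of singular values are padded with zeros.

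## 2. Preliminary research

### 2.1. The basic incremental SVD process

Operation $t$ either appends a given row in $\mathbb R^n$ or removes a specified row that is present. We write $\mathrm{op}_t(B)$ for its effect on a matrix $B$. As in [18], a removal deletes the row from the *model*, where earlier truncations may have changed it.

**Definition 2.1.** An *$\varepsilon$-run of rank $r$* is a sequence $B_0,\dots,B_T$ in which $B_0$ has no rows and $B_t$ is a rank-$r$ truncated SVD of $\mathrm{op}_t(B_{t-1})+E_t$ for some $\|E_t\|\le\varepsilon$.

The exact algorithm produces a $0$-run. A backward error is the natural notion of accuracy here, since truncation is discontinuous where $\sigma_r=\sigma_{r+1}>0$.

### 2.2. Cost model

We count bit operations on a random access machine. Let $\omega_0$ be the infimum of all $\alpha$ such that two $d\times d$ matrices of $p$-bit integers can be multiplied deterministically in $d^\alpha p^{O(1)}$ operations. Then $2\le\omega_0<2.372$ [1], and a recent preprint announces the bound $9/4$ for the arithmetic exponent [19]. Throughout, we fix a constant

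$$\omega_0<\omega\le3 .$$

The notation $\tilde O$ hides a polynomial in the logarithms of the dimensions, the number of steps, and the inverse accuracy. All stored numbers are dyadic rationals of polylogarithmic length, and only that many bits of each input entry are read.

A matrix with orthonormal columns is *computed to accuracy $\delta$* if we store an approximation within $\delta$ of an exactly orthonormal one. Its symbol always denotes the exact matrix. A computed unit vector is the exact normalization of a stored vector.

### 2.3. QR and spectral decompositions

Demmel, Dumitriu, and Holtz [11, Section 4] showed that recursive Householder QR is normwise stable when it is built on a normwise stable matrix multiplication. Running it in polylogarithmic precision gives the following.

**Lemma 2.2.** *Let $K\in\mathbb R^{N\times d}$ have bounded entries, with $d\le N$. In $\tilde O(Nd^{\omega-1})$ operations one can compute, to accuracy $\delta$, a matrix $P\in\mathbb R^{N\times d}$ with orthonormal columns such that $\|(I-PP^\top)K\|\le\delta$.*

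A *$\delta$-diagonalization* of a symmetric matrix $H$ is a pair $(Q,\Theta)$ with $Q$ orthogonal, $\Theta$ diagonal and nonincreasing, and $\|H-Q\Theta Q^\top\|\le\delta$.

**Lemma 2.3.** *The following can be done deterministically for inputs of polynomially bounded norm.*

*(a) Let $H=D+WSW^\top$, where $D$ and $S$ are diagonal, $W\in\mathbb R^{N\times b}$, and $b=O(N)$. A $\delta$-diagonalization of $H$, with $Q$ in implicit form, can be computed in $\tilde O(Nb^{\omega-1})$ operations. Within the same bound, $Q$ or $Q^\top$ can be applied to $O(b)$ vectors with error $\delta$.*

*(b) A $\delta$-diagonalization of any symmetric matrix of order $N$, with $Q$ explicit to accuracy $\delta$, can be computed in $\tilde O(N^\omega)$ operations.*

The proof is in the appendices.

### 2.4. Products of projections

The next lemma uses the triangular representation of a product of projections, familiar from modified Gram–Schmidt [5]. An empty product is the identity.

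**Lemma 2.4.** *Let $y_1,\dots,y_b\in\mathbb R^N$ be unit or zero vectors, with $b\le N$, and put $\Pi_t=I-y_ty_t^\top$. Suppose we are given $O(b)$ vectors $x$ of bounded norm, each with its own indices $i,k$. All the vectors $\Pi_k\cdots\Pi_i x$ can be computed with error $\delta$ in $\tilde O(Nb^{\omega-1})$ operations.*

*Proof.* Let $Y=[y_1,\dots,y_b]$, and let $L$ be the strictly lower triangular part of $Y^\top Y$. We have

$$\Pi_k\cdots\Pi_i x=x-\sum_{t=i}^k c_ty_t,\qquad c_t=y_t^\top x-\sum_{s=i}^{t-1}(y_t^\top y_s)c_s .$$

To obtain $c$, set the entries of $Y^\top x$ before position $i$ to zero, multiply by $(I+L)^{-1}$, and set the entries after position $k$ to zero. For all the vectors together, this takes a constant number of matrix products.

For $t>s$, the $(t,s)$ entry of $(I+L)^{-1}$ is $-y_t^\top\Pi_{t-1}\cdots\Pi_{s+1}y_s$. Hence all its entries have modulus at most one. Recursive $2\times2$ block inversion therefore magnifies errors by $b^{O(1)}$ at each of its $O(\log b)$ levels. It costs $\tilde O(b^\omega)$ with $O(\log^2b+\log(N/\delta))$ bits. ∎

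## 3. The proposed method

**Theorem 3.1.** *Let $1\le r\le n$ and $0<\varepsilon<1/2$. Suppose that $T\ge r$ operations and indices $j_1,\dots,j_T\in\{1,\dots,r\}$ are given in advance, and that the squared norms of all appended rows sum to at most one. A deterministic algorithm using*

$$\tilde O(Tnr^{\omega-2})$$

*bit operations returns the following for some $\varepsilon$-run $B_0,\dots,B_T$ of rank $r$:*

1. *numbers $\tilde\sigma_{t,j}$ with $|\tilde\sigma_{t,j}-\sigma_j(B_t)|\le\varepsilon$, for all $1\le t\le T$ and $j\le r$;*
2. *unit vectors $\tilde v_t\in\mathbb R^n$ with $\|B_t^\top B_t\tilde v_t-\tilde\sigma_{t,j_t}^2\tilde v_t\|\le\varepsilon$, for all $1\le t\le T$;*
3. *matrices $X$ and $P$, with at most $2r$ columns, such that $\|B_T-XP^\top\|\le\varepsilon$.*

We divide the operations into blocks of $r$ consecutive steps, the last possibly shorter. Each block is processed in dimension $N=\min(2r,n)$.

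### 3.1. Processing one block

A *task* of length $b\le N$ consists of a symmetric matrix $C_0$ of order $N$ and, for $1\le t\le b$, a vector $x_t$, a sign $s_t$, and a starting index $i_t\in\{1,\dots,t\}$. Each step also carries its output index $j_t$. The *size* of the task is $\|C_0\|+\sum_t\|x_t\|^2$.

A *transcript* consists of a nonincreasing list $\theta_t\in\mathbb R^N$ and unit vectors $y_t,v_t$ for each step. Put $\mu_t=\theta_{t,r+1}$. If $r=n$, we instead put $y_t=0$ and $\mu_t=0$ throughout. With $\Pi_t=I-y_ty_t^\top$, a task and a transcript determine

$$\hat x_t=\Pi_{t-1}\cdots\Pi_{i_t}x_t,\qquad G_t=C_{t-1}+s_t\hat x_t\hat x_t^\top,\qquad C_t=G_t-\mu_ty_ty_t^\top. \tag{3.1}$$

Here $\hat x_t$ represents the row that is added or removed, and $y_t$ is the discarded direction. The matrices $G_t$ and $C_t$ represent the Gram matrix before and after truncation.

The *defect* of the transcript is the maximum over $t$ of

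$$\max_j|\theta_{t,j}-\lambda_j(G_t)|,\qquad \|G_ty_t-\mu_ty_t\|,\qquad \|C_tv_t-\theta_{t,j_t}v_t\|. \tag{3.2}$$

Algorithm 1 finds a transcript of small defect.

---

**Algorithm 1.** Processing a task

**Input:** a task of length $b$ with diagonal $C_0$, and an accuracy $u$.

1. If $b=1$, compute a $u$-diagonalization $(Q,\Theta)$ of $C_0+s_1x_1x_1^\top$ by Lemma 2.3(a). Return $\theta_1=\operatorname{diag}\Theta$, $y_1=Qe_{r+1}$ (if $r<n$), and $v_1=Qe_{j_1}$.
2. Put $h=\lceil b/2\rceil$, and process steps $1,\dots,h$ recursively.
3. By Lemma 2.4, form $\hat x_t$ for $t\le h$, and $x_t'=\Pi_h\cdots\Pi_{i_t}x_t$ for $t>h$.
4. By Lemma 2.3(a), compute a $u$-diagonalization $(Q,\Theta)$ of
$$C_h=C_0+\sum_{t\le h}\left(s_t\hat x_t\hat x_t^\top-\mu_ty_ty_t^\top\right).$$
5. Process steps $h+1,\dots,b$ recursively, with initial matrix $\Theta$, vectors $Q^\top x_t'$, and starting indices $\max(i_t,h+1)$.
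6. Multiply the vectors $y_t,v_t$ from line 5 by $Q$, and return the two transcripts joined together.

Every vector that is passed or returned is computed with error at most $u$.

---

### 3.2. Linking the blocks

Block $k$ uses a matrix $P_k\in\mathbb R^{n\times N}$ with orthonormal columns. Put $R_k=P_k^\top P_{k-1}$, so that $\|R_k\|\le1$.

We describe the model by an exact coordinate matrix $X$, which is not stored. It starts with no rows and evolves as follows.

- At the start of block $k$, replace $X$ by $XR_k^\top$.
- At step $t$, append the row $a^\top P_k$ if the operation appends $a^\top$, and otherwise delete the specified row. Call the result $X_t^+$.
- Put $X_t=X_t^+\Pi_t$.

---

**Algorithm 2.** Incremental SVD with known operations

**Input:** the operations and an accuracy $\delta$.

Start with $C=0$, and let $P_0$ be the first $N$ columns of $I$. For each block $k$:

1. If $N=n$, put $P_k=I$. Otherwise, compute a $\delta$-diagonalization $([Q_1,Q_2],\Theta)$ of $C$, where $Q_1$ has $r$ columns. Obtain $P_k$ from Lemma 2.2, applied to $P_{k-1}Q_1$ and the vectors appended in this block, padded with zeros to $2r$ columns.
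2. Form the task with $C_0=R_kCR_k^\top$ and the following triples $(x_t,s_t,i_t)$, with steps numbered within the block:
   - $(P_k^\top a,+1,t)$ if step $t$ appends $a^\top$;
   - $(P_k^\top a,-1,i)$ if it removes a row $a^\top$ appended at step $i$ of this block;
   - $(x,-1,1)$ if it removes an older row, whose value in $X$ after the change of basis at the start of this block is $x^\top$.

   Compute these data with error at most $\delta$.
3. Diagonalize $C_0$ by Lemma 2.3(b), run Algorithm 1 in that basis, and transform the transcript back. Choose $u$ so that its defect is at most $\delta$.
4. Output $\tilde\sigma_{t,j}=\sqrt{\max(\theta_{t,j},0)}$ for $j\le r$, and $\tilde v_t=P_kv_t$. Let $C$ be the last matrix $C_t$ of the block.

---

It remains to supply the older rows in line 2 without updating every row in every block. Let $\Pi^{(k)}$ be the product of the projections of block $k$, with the latest on the left, and put $M_k=R_{k+1}\Pi^{(k)}$.

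Consider a row appended in block $k$ and removed in block $l>k$. Lemma 2.4 and multiplication by $R_{k+1}$ give its coordinates $x$ at the start of block $l'=k+1$. Its coordinates at the start of block $l$ are

$$M_{l-1}\cdots M_{k+1}x. \tag{3.3}$$

Split $\{k+1,\dots,l-1\}$ into $O(\log T)$ consecutive dyadic ranges, and assign the row to each of them. As soon as the last factor of a dyadic range is known, form the product for that range from the products for its two halves. Then apply it to the assigned rows in groups of $N$.

Each row meets its ranges in chronological order, and (3.3) is available after line 1 of block $l$. The rows that are never removed are treated as if they were removed in one extra block with the same basis. This produces item 3 of Theorem 3.1.

For a moving window, the removal time of a row is known when it arrives. The algorithm then needs to read only $r$ operations ahead.

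### 3.3. Complexity

The matrix in line 4 of Algorithm 1 is diagonal plus at most $2h$ rank-one terms. The cost of that algorithm therefore satisfies

$$f(1)=\tilde O(N),\qquad f(b)\le f(\lceil b/2\rceil)+f(\lfloor b/2\rfloor)+\tilde O(Nb^{\omega-1}).$$

Since $\omega>2$, this gives $f(b)=\tilde O(Nb^{\omega-1})$.

In one block of Algorithm 2, all work in dimension $N$ costs $\tilde O(r^\omega)$. The QR factorization and the products with $P_k$ cost $\tilde O(nr^{\omega-1})$. There are $O(T/r)$ blocks.

For (3.3), there are $O(T/r)$ dyadic ranges and $O(T\log T)$ assignments, so the total cost is $\tilde O(Tr^{\omega-1})$. The factors are contractions, so their errors add up to a constant factor. Computing each factor and product with error a small multiple of $\delta/T$ is sufficient.

Section 4 shows that we may take $\delta=c\varepsilon^2/T$ and $u=c\delta/N^3$ for a small constant $c>0$. The total cost is thus $\tilde O(Tnr^{\omega-2})$.

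## 4. Precision and accuracy

We never compare the computed directions $y_t$ with those of the exact process, because that comparison would involve spectral gaps. We show instead that the computed directions define a valid run of their own. The constants in $O(\cdot)$ are absolute in this section.

If a transcript has defect at most $\delta$, expanding the product $\Pi_tG_t\Pi_t$ gives

$$\|C_t-\Pi_tG_t\Pi_t\|\le3\delta. \tag{4.1}$$

### 4.1. Accuracy within a block

**Lemma 4.1.** *Suppose a task has size at most $4$, and $N^3u$ is below a sufficiently small constant. Then Algorithm 1 returns a transcript of defect $O(b^2u)$. The same holds for a nondiagonal $C_0$ after a preliminary $u$-diagonalization.*

*Proof.* First suppose that all tasks in the recursion have size at most $5$. By (4.1) and $\|G_t\|\le\|C_{t-1}\|+\|x_t\|^2$, all quantities in (3.1) and (3.2) are bounded when the defect is at most $1/b$.

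The defect is invariant under an orthogonal change of basis. Suppose that $C_0,x_t,y_t,v_t$ are each changed by $O(u)$ while the lists $\theta_t$ are kept. Then $\hat x_t$ changes by $O(bu)$, since the projections are contractions. Hence $G_t$, $C_t$, and the defect change by $O(b^2u)$.

For $b=1$, Weyl's inequality and the orthogonality of $Q$ give defect $O(u)$.

For $b>1$, fix the transcript returned in line 2. By (3.1), the remaining steps form exactly the task with initial matrix $C_h$, vectors $x_t'$, and starting indices $\max(i_t,h+1)$. After rotation by $Q$, this task is within $u$ of the one passed in line 5. Line 6 rotates back with error $O(u)$. The defect bound therefore satisfies

$$\Delta(b)\le\max\{\Delta(h),\Delta(b-h)\}+O(b^2u),$$

so $\Delta(b)=O(b^2u)$. A preliminary diagonalization contributes one more term of this kind.

Finally, by (4.1), the size of a subtask exceeds that of its parent of length $b$ by at most $O(b^3u)$. This estimate uses only the defect of a call that has already finished. The excesses along a branch sum to $O(N^3u)<1$, so induction in the order of execution justifies the assumption on the sizes. ∎

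### 4.2. Accuracy of the whole run

We now number the steps globally and put $\gamma=T\delta$, which we take to be small.

**Lemma 4.2.** *At every step,*

$$\|G_t-(X_t^+)^\top X_t^+\|=O(\gamma),\qquad \|C_t-X_t^\top X_t\|=O(\gamma). \tag{4.2}$$

*If $r<n$, then also $\lambda_{r+1}(C_t)\le O(\gamma)$.*

*Proof.* Consider the difference between the current matrix in (3.1) and the Gram matrix of the current $X$. A change of block conjugates this difference by $R_k$ and adds $O(\delta)$. Appending or removing a row adds $O(\delta)$, because $\hat x_t$ is within $\delta$ of the row added to or deleted from $X$. By (4.1), a truncation conjugates the difference by $\Pi_t$ and adds $O(\delta)$. Conjugation by a contraction does not increase the norm, so (4.2) follows.

In this induction every task has size at most $4$, as Lemma 4.1 requires. Indeed, $\|X\|_F\le1$, and each row occurs at most twice in a task.

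For the last claim, let $\xi$ be the positive part of the $(r+1)$st eigenvalue of the current matrix $C$. Then $C$ is dominated by $\xi I$ plus a positive semidefinite matrix of rank at most $r$. The same is true of $R_kCR_k^\top$, so a change of block increases $\xi$ by at most $\delta$.

Now consider one step. If $N=r+1$, then $\Pi_tG_t\Pi_t$ has rank at most $r$, and (4.1) suffices. Otherwise, let $\nu$ be the $(r+1)$st eigenvalue of the compression of $G_t$ to $y_t^\perp$. Interlacing gives $\nu\le\lambda_{r+1}(G_t)\le\mu_t+\delta$. Thus $\Pi_tG_t\Pi_t+\mu_ty_ty_t^\top$ has $r+2$ eigenvalues that are at least $\nu-\delta$. This matrix is within $3\delta$ of $G_t$, which is a rank-one modification of the preceding $C$. Hence

$$\nu\le\lambda_{r+2}(G_t)+4\delta\le\xi+4\delta .$$

By (4.1), $\lambda_{r+1}(C_t)\le\max(\nu,0)+3\delta\le\xi+7\delta$. Summing over the steps proves the claim. ∎

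*Proof of Theorem 3.1.* If $r=n$, then $X_t$ is the exact data matrix, and the conclusions follow from (3.2) and (4.2). Assume $r<n$.

For a step $t$ in block $k$, let $K_t$ be a rank-$r$ truncated SVD of $X_t$, and define

$$B_t=K_tP_k^\top .$$

Lemma 4.2 gives $\|X_t-K_t\|=O(\sqrt\gamma)$.

We first check that a change of block loses little. It loses nothing if $N=n$. Otherwise, Lemma 4.2 gives $\|XQ_2\|^2=O(\gamma)$ in line 1 of Algorithm 2, while $P_{k-1}Q_1$ lies within $O(\delta)$ of the range of $P_k$. Therefore

$$\|XP_{k-1}^\top-XR_k^\top P_k^\top\|=\|XP_{k-1}^\top(I-P_kP_k^\top)\|=O(\sqrt\gamma).$$

The appended rows also lie within $O(\delta)$ of the range of $P_k$. Since $\mathrm{op}_t$ does not increase distances between matrices, every step satisfies

$$\|X_t^+P_k^\top-\mathrm{op}_t(B_{t-1})\|=O(\sqrt\gamma). \tag{4.3}$$

Next we show that $K_t$ is a truncated SVD of a matrix near $X_t^+$. Put $z=X_t^+y_t$, so that $X_t^+=X_t+zy_t^\top$. The matrix $K_t$ is $X_t$ multiplied on the left by an orthogonal projection. Hence $K_ty_t=0$, and (3.2) and (4.2) give

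$$\|K_t^\top z\|\le\|\Pi_t(X_t^+)^\top X_t^+y_t\|=O(\gamma).$$

The same estimates and rank-one interlacing give

$$\|z\|^2=\sigma_{r+1}(X_t^+)^2+O(\gamma)\le\sigma_r(K_t)^2+O(\gamma).$$

If $\sigma_r(K_t)\le\sqrt\gamma$, put $z'=0$. Otherwise, the component of $z$ in the range of $K_t$ has norm at most $O(\gamma)/\sigma_r(K_t)=O(\sqrt\gamma)$. In that case, obtain $z'$ by deleting this component and, if necessary, shortening the result to length $\sigma_r(K_t)$. In both cases,

$$\|z-z'\|=O(\sqrt\gamma),\qquad K_t^\top z'=0,\qquad K_ty_t=0,\qquad \|z'\|\le\sigma_r(K_t).$$

So $K_t$ is a rank-$r$ truncated SVD of $K_t+z'y_t^\top$, which is within $O(\sqrt\gamma)$ of $X_t^+$. Together with (4.3), this shows that $(B_t)$ is an $O(\sqrt\gamma)$-run.

For $j\le r$, Weyl's inequality gives $|\sigma_j(B_t)-\sigma_j(X_t^+)|=O(\sqrt\gamma)$. Also, $|\sigma_j(X_t^+)^2-\theta_{t,j}|=O(\gamma)$ by (3.2) and (4.2). This gives item 1. Item 2 follows from the third quantity in (3.2) and $\|C_t-K_t^\top K_t\|=O(\sqrt\gamma)$. Item 3 follows from $\|X_T-K_T\|=O(\sqrt\gamma)$.

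Taking $\delta=c\varepsilon^2/T$ makes all these errors at most $\varepsilon$. The cost was bounded in Section 3.3. ∎

## 5. The untruncated problem

### 5.1. Prefixes and moving windows

When nothing is truncated, the backward guarantee becomes a forward one.

**Corollary 5.1.** *Let $A\in\mathbb R^{m\times n}$ satisfy $\|A\|_F\le1$, and let $H$ be symmetric of order $n$ with $\|H\|\le1$. The following can be computed deterministically with absolute error $\varepsilon$:*

*(a) for $m\ge n$, all singular values of all prefixes $A(1{:}t,:)$, in $\tilde O(mn^{\omega-1})$ operations;*

*(b) for a given $w\le m$, all singular values of all windows of $w$ consecutive rows, in $\tilde O(mn\min(n,w)^{\omega-2})$ operations;*

*(c) all eigenvalues of all leading principal submatrices of $H$, in $\tilde O(n^\omega)$ operations.*

*Proof.* For (a), take $r=n$. For (b), take $r=\min(n,w)$, and remove the oldest row of a full window before appending the next. Every matrix of the resulting shape has rank at most $r$, so truncation does nothing and the backward errors add. Apply Theorem 3.1 with accuracy $\varepsilon/(T+1)$.

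For (c), diagonalize $H+2I$ by Lemma 2.3(b), and put $A=Q\Theta^{1/2}$. If $A_t$ consists of the first $t$ rows of $A$, then $A_tA_t^\top$ approximates the leading $t\times t$ block of $H+2I$. Apply (a) after scaling. ∎

### 5.2. Optimality of the exponent

**Theorem 5.2.** *Suppose a deterministic algorithm solves the problem in Corollary 5.1(a) for square matrices in $\tilde O(n^\alpha)$ operations. Then $\alpha\ge\omega_0$. Consequently, the infimum of the attainable exponents is exactly $\omega_0$.*

*Proof.* The size of the output forces $\alpha\ge2$. Let $M$ and $Z$ be $n\times n$ integer matrices with norms at most $\kappa$, where $\kappa\ge\max(n,2)$. In this proof, $O(\cdot)$ hides powers of $\kappa$.

Let $\tau$ be a small power of two, and put

$$D=\operatorname{diag}(1,\dots,n),\qquad W=\begin{bmatrix}I\\ \tau M^\top\end{bmatrix},\qquad x_t=\begin{bmatrix}\mathbf 1\\ Ze_t\end{bmatrix}.$$

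Consider the square matrix of order $2n$ whose first $n$ rows are $DW^\top$ and whose row $n+t$ is $\tau x_t^\top$.

Since $W^\top W=I+O(\tau^2)$, the orthonormal polar factor $\hat W$ of $W$ satisfies $\hat W=W+O(\tau^2)$. The Gram matrix of the first $n+t$ rows is therefore $\hat WD^2\hat W^\top+F_t$, where

$$\|F_t\|=O(\tau^2),\qquad F_t-F_{t-1}=\tau^2x_tx_t^\top .$$

The eigenvalue $i^2$ of $\hat WD^2\hat W^\top$ is simple, with gap at least one and eigenvector $\hat w_i=\hat We_i$. By first-order perturbation theory, it moves to $\ell_{i,t}=i^2+\hat w_i^\top F_t\hat w_i+O(\tau^4)$. Since $\hat w_i^\top x_t=1+\tau(MZ)_{it}+O(\tau^2)$, we obtain

$$\ell_{i,t}-\ell_{i,t-1}=\tau^2+2\tau^3(MZ)_{it}+O(\tau^4).$$

Take $\tau$ near $\kappa^{-c}$ for a large constant $c$. Scale the matrix and compute the singular values of its prefixes with error $\tau^5$. Every entry of $MZ$ is then recovered by rounding. ∎

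### 5.3. All window lengths at once

If all window lengths are wanted, the amortized cost falls to polylogarithmic per singular value.

**Theorem 5.3.** *Let $A\in\mathbb R^{m\times n}$, with $m\ge n$ and $\|A\|_F\le1$. The singular values of all $m(m+1)/2$ ranges of consecutive rows can be computed deterministically, with absolute error $\varepsilon$, in $\tilde O(m^2n)$ operations. Classical matrix multiplication suffices.*

*Proof.* Let $a_t^\top$ be the rows, continued by zeros, and put $S_j=\sum_{t\le j}a_ta_t^\top$. It is enough to find the eigenvalues of every $S_j-S_i$ with error a small multiple of $\varepsilon^2$.

Tile the pairs $(i,j)$ by squares whose side is a power of two in $(n/2,n]$, and subdivide the squares dyadically. For a square with lower corner $(i,j)$ and side $b$, we store a diagonal matrix and $2b$ vectors. For some orthogonal $Q$, which is not stored, they approximate $Q^\top(S_j-S_i)Q$ and the vectors $Q^\top a_t$ with $t\in(i,i+b]$ or $t\in(j,j+b]$.

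For the largest squares, Lemma 2.3(b) provides these data. The matrix at the corner of a child square differs from that of its parent by at most $b$ signed rank-one terms, formed from the parent's stored vectors. Lemma 2.3(a) therefore provides the child's data.

With $\omega=3$, each level costs $\tilde O((m/b)^2nb^2)=\tilde O(m^2n)$. The errors in the vectors add over the $O(\log n)$ levels, and they cause at most polynomially larger errors in the matrices. The squares of side one give the result. ∎

### 5.4. Efficiency comparison

Table 1 compares our bounds with the operation counts obtained by repeating the fast updates of [16, 17].

*Table 1: Costs up to polylogarithmic factors, with $\omega=2.38$ and window length $w$.*

| Problem | Repeated updating | Proposed method (offline) |
|---|---|---|
| Rank-$r$ moving window, per step | $(n+w)r$ | $nr^{0.38}$ |
| Full spectrum of a moving window, per step | $n^2$ | $n^{1.38}$ |
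| Spectra of all leading principal submatrices | $n^3$ | $n^{2.38}$ |
| Spectra of all row ranges, per range | $n^2$ | $n$ |

## 6. Concluding remarks

When the operations are known in advance, an incremental SVD can report every intermediate spectrum within the asymptotic cost of block updating. This remains true, in the backward sense, when the model is truncated after every row and modified rows are later removed. For the prefixes of a square matrix, the exponent is that of integer matrix multiplication.

These are asymptotic results. The errors are absolute, the working precision is polylogarithmic, and we have not implemented the method. The following questions remain open:

- Can the polylogarithmic factors be reduced enough for the recursion to be useful in double precision?
- Is there a version with high relative accuracy for small singular values, without a corresponding increase in working precision?
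- For $r<n$, can the bound be kept when removals become known only $r$ steps ahead?

## Appendices

### A. Calculating spectral decomposition of diagonal-plus-low-rank matrices

Low-rank modifications of symmetric eigenproblems are classical [2]. Treating them as $b$ successive rank-one modifications with the fast multipole method costs $\tilde O(Nb^2)$, as in [24]. Bounds of the form $\tilde O(Nb^{\omega-1})$ are known for exact arithmetic with structured matrices [6]. To obtain the finite-precision solver that we need, we combine hierarchical expansions [4, 15] with the folded spectrum method [22].

**Lemma A.1.** *Let $\omega_0<\beta\le a\le3$. Suppose that explicit diagonalizations of symmetric matrices of order $d$ cost $\tilde O(d^a)$. Then the diagonalization in Lemma 2.3(a) costs $\tilde O(Nb^{a-1})$, and applying $Q$ or $Q^\top$ to $b$ vectors costs $\tilde O(Nb^{\beta-1})$.*

*Proof.* After scaling, assume $\|D\|\le1/8$, $\|W\|\le1/2$, $\|S\|\le1$, and $\delta\le1/4$. Choose a power of two $h\in[\delta/(4N),\delta/(2N)]$, and add $ih$ to the $i$th smallest diagonal entry of $D$. This changes $H$ by at most $\delta/2$. Now $\|H\|\le1/2$, and the diagonal entries of $D$, which we call *poles*, are at least $h$ apart.

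Let $u=2^{-p}$, where $p=\lceil c_0\log_2(N/\delta)\rceil$ and $c_0$ is a large constant. We write $X\approx Y$ when

$$\|X-Y\|\le(N/\delta)^{O(1)}\sqrt u,$$

with an exponent independent of $c_0$.

*Step 1: partition of the spectrum.* For an interval $I$, let $kI$ be the concentric interval that is $k$ times as long. Starting from $[-1,1)$, bisect an interval $I$ whenever $3I$ contains more than $b$ poles.

Every leaf has length greater than $h/6$, so the depth is $L=O(\log(N/\delta))$. On each level, a pole belongs to at most three intervals $3I$, so at most $3N/b$ intervals are bisected. There are thus $\tilde O(N/b)$ leaves.

Fix a leaf $I$. For each nonroot interval $I'$ on the path from $I$ to the root, with parent $I''$, the set $3I''\setminus3I'$ consists of three dyadic intervals of length $|I'|$. Call these the *far intervals* of $I$. Together with $3I$, they partition the poles. A far interval $J$ with center $c_J$ satisfies

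$$|\lambda-c_J|\ge|J|\qquad\text{for all }\lambda\in2I. \tag{A.1}$$

*Step 2: a small subspace for each leaf.* For each far interval $J$, let $D_J$ and $W_J$ be the parts of $D$ and $W$ indexed by its poles. Put

$$\Xi_J=\frac{2(D_J-c_J)}{|J|},\qquad K_J=[W_J,\Xi_JW_J,\dots,\Xi_J^{p-1}W_J],$$

so that $\|\Xi_J\|\le1$. If $J$ has at most $bp$ poles, let $U_J$ be the identity. Otherwise, use Lemma 2.2, with exponent $\beta$, to find $U_J$ with $bp$ orthonormal columns and $\|K_J-U_JU_J^\top K_J\|\le u$.

Let $V$ be the direct sum of the identity on the poles in $3I$ and the matrices $U_J$ for the far intervals of $I$. It has at most $b+3Lbp=\tilde O(b)$ columns, and they are orthonormal.

Suppose $Hq=\lambda q$, with $\|q\|=1$ and $\lambda\in2I$. Then $(\lambda-D_J)q_J=W_JSW^\top q$, so

$$q_J=\sum_{k\ge0}\frac{(|J|/2)^k}{(\lambda-c_J)^{k+1}}\,\Xi_J^kW_JSW^\top q .$$

By (A.1), the $k$th coefficient has modulus at most $2^{-k}/|J|$. Hence $q_J$ is within $4u/|J|$ of the range of $U_J$.

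Let $\mathcal E$ be the invariant subspace of $H$ for $2I$. Expanding in an orthonormal eigenbasis gives

$$\|e-VV^\top e\|\le\eta\|e\|\quad(e\in\mathcal E),\qquad \eta=(N/\delta)^{O(1)}u. \tag{A.2}$$

*Step 3: local eigenpairs.* Let $I$ have center $c$ and radius $\rho$. Put

$$G=(H-c)^2,\qquad F=V^\top GV,\qquad M=V^\top HV.$$

Compute an $\eta$-diagonalization of $F$, enlarging $\eta$ by a polynomial factor to cover rounding. Choose a threshold in $[2\rho^2,3\rho^2]$ at distance $\Omega(\rho^2/N)$ from all its computed eigenvalues. Let $Y$ and $Y'$ contain the eigenvectors below and above the threshold. Compute an $\eta$-diagonalization $(R,\Theta_I)$ of $Y^\top MY$, and put $Z_I=VYR$. We claim that

$$HZ_I\approx Z_I\Theta_I, \tag{A.3}$$

and that every unit eigenvector $q$ of $H$ whose eigenvalue satisfies $|\lambda-c|\le5\rho/4$ obeys

$$q\approx Z_IZ_I^\top q. \tag{A.4}$$

Take a column $y$ of $Y$, with computed eigenvalue $\nu\le3\rho^2$. Write $z=Vy=e+f$, where $e\in\mathcal E$ and $f\perp\mathcal E$. Then $\|V^\top(G-\nu)z\|\le\eta$. Since $z$ lies in the range of $V$, (A.2) also gives $\|f-VV^\top f\|\le\eta$. As $G\succeq4\rho^2$ on $\mathcal E^\perp$,

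$$\rho^2\|f\|^2\le f^\top(G-\nu)f=f^\top(G-\nu)z=O(\eta).$$

Thus $f\approx0$. Applying (A.2) to $He$ and $Ge$ yields $Hz\approx VMy$ and $Gz\approx VFy\approx\nu z$. Consequently,

$$FMy\approx V^\top GHz=V^\top HGz\approx\nu My .$$

The gap at the threshold now implies $Y'^\top My\approx0$. So $HVY\approx VY(Y^\top MY)$, which proves (A.3).

For $q$ as in (A.4), (A.2) gives $FV^\top q\approx(\lambda-c)^2V^\top q$. The eigenvalues attached to $Y'$ exceed $(\lambda-c)^2$ by at least $7\rho^2/16$. Hence $Y'^\top V^\top q\approx0$, which proves (A.4).

*Step 4: assembly.* Move each common endpoint of two adjacent leaves by at most $h/48$, to a *cut* at distance at least $g=\Omega(h/N)$ from the computed eigenvalues of both leaves. This is possible because there are at most $2N$ such values. Use $\pm1$ as the outer cuts. From each leaf, keep the pairs whose eigenvalues lie between its two cuts. Collect them in $Z$ and $\Theta$, in sorted order.

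Columns from the same leaf are orthonormal. For pairs $(\theta,z)$ and $(\theta',z')$ kept from different leaves, (A.3) gives $(\theta-\theta')z^\top z'\approx0$, and $|\theta-\theta'|\ge2g$. Hence $Z^\top Z$ is approximately the identity, and $Z$ has at most $N$ columns.

Conversely, let $(\lambda,q)$ be a unit eigenpair of $H$, with $\lambda$ between the cuts of a leaf $I$. Since $h/48\le\rho/4$, (A.4) applies. A discarded pair $(\theta,z)$ of this leaf has $|\theta-\lambda|\ge g$, so $z^\top q\approx0$ by (A.3). Thus every vector of an orthonormal eigenbasis is approximately in the range of $Z$. It follows that $Z$ has exactly $N$ columns.

Let $Q$ be the orthogonal polar factor of $Z$. Then $Q\approx Z$ and $H\approx Q\Theta Q^\top$. A sufficiently large $c_0$ gives the required accuracy.

*Step 5: cost.* There are $\tilde O(N/b)$ distinct far intervals, and each pole lies in at most $L$ of them. We can therefore compute all of

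$$U_J,\quad U_J^\top D_JU_J,\quad U_J^\top D_J^2U_J,\quad U_J^\top W_J,\quad U_J^\top D_JW_J,\quad W^\top W$$

in $\tilde O(Nb^{\beta-1})$ operations. From these and the at most $b$ rows indexed by $3I$, we form $M$ and $F$ by products of order $\tilde O(b)$. Step 3 thus costs $\tilde O(b^a)$ per leaf, or $\tilde O(Nb^{a-1})$ in total. Neither $V$ nor $Z$ is formed explicitly.

To apply $Z^\top$ to a matrix $X$ with $b$ columns, compute each $U_J^\top X_J$ once. Then, for each leaf, multiply $V^\top X$ by the kept rows of $(YR)^\top$. This costs $\tilde O(Nb^{\beta-1})$. The transposed procedure applies $Z$. ∎

### B. Calculating spectral decomposition of dense symmetric matrices

Diagonalization in nearly matrix multiplication time is known with randomization [3], and deterministically for Hermitian matrices in the real RAM model [21]. For completeness, we derive the form needed in our cost model.

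*Proof of Lemma 2.3.* For a matrix of order $d$, the classical Jacobi method needs $O(d^2\log(d/\delta))$ rotations [14, Section 8.5]. Each costs $\tilde O(d)$ if the off-diagonal entries are kept in a heap, and the rounding errors add. So explicit diagonalization is possible with exponent $a=3$.

Suppose it is possible with some exponent $a\in(\omega,3]$. Fix $\beta\in(\omega_0,\omega)$, and put

$$\zeta=\frac{\omega-\beta}{3-\beta},\qquad b=\lceil d^{1-\zeta}\rceil .$$

Split the identity into groups $E$ of at most $b$ columns. A symmetric matrix $H$ is the sum over these groups of

$$\tfrac14(HE+E)(HE+E)^\top-\tfrac14(HE-E)(HE-E)^\top .$$

Starting from the zero matrix, add these terms one at a time. For each term, express its at most $2b$ vectors in the current explicit eigenbasis and apply Lemma A.1. Then multiply the resulting implicit factor into that basis, $b$ rows at a time.

The changes of basis are orthogonal, so the accumulated error exceeds the local accuracy by only a polynomial factor. The cost is

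$$\tilde O\!\left(\frac db\left(db^{a-1}+d^2b^{\beta-2}\right)\right)=\tilde O\!\left(d^{\,a-\zeta(a-2)}+d^{\,\omega}\right).$$

This step either reaches the exponent $\omega$ or lowers $a$ by at least $\zeta(\omega-2)>0$. A constant number of repetitions proves (b). Lemma A.1 with $a=\beta=\omega$ then proves (a). ∎
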